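# Sharp bounds on the number of matrix-vector products for semidefinite programs and their augmented systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Toh's reduced augmented system for semidefinite programming (SDP) stays well conditioned near a strictly complementary, primal and dual nondegenerate solution. This paper determines how far its convergence rate can be improved. We assume orthonormal constraints and exact arithmetic, and count products with the constraint map and its adjoint in the worst case over all dimensions. Let $\sigma_P,\sigma_D$ be the singular values that measure primal and dual nondegeneracy, and let $\kappa$ be the product of the condition numbers of the two optimal matrices on their ranges. We prove that solving such an SDP to accuracy $\epsilon$, from a start at bounded distance, takes
$$(1+o(1))\,\frac{\sqrt\kappa}{\sigma_P\sigma_D}\,\ln\frac1\epsilon$$
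products, where first $\epsilon\to0$ and then $\sigma_P,\sigma_D\to0$. The lower bound holds for all adaptive randomized methods, and a deterministic method attains it. We prove a corresponding formula for one Nesterov-Todd search direction at a positive barrier parameter, where $\sigma_P$ and $\sigma_D$ may vanish. When these three parameters are small, MINRES on a suitably scaled reduced augmented system needs asymptotically twice the optimal number of products in the worst case.

**Key words:** Semidefinite programming, interior-point methods, augmented systems, nondegeneracy, matrix-vector complexity, lower bounds

**AMS Subject classification:** 90C22, 65F10, 68Q17.

## 1 Introduction

Let $\mathcal S^n$ denote the real symmetric $n\times n$ matrices with the trace inner product $\bullet$. Given a linear map $\mathcal A:\mathcal S^n\to\mathbb R^m$, we study the pair of problems
$$\min\{C\bullet X:\mathcal AX=b,\ X\succeq0\},\qquad \max\{b^Ty:\mathcal A^Ty+Z=C,\ Z\succeq0\}.\tag{1}$$
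We assume throughout that $\mathcal A\mathcal A^T=I$. For the maximum clique relaxations solved in [20], this only requires scaling the constraints. The assumption restricts our upper bounds. It strengthens our lower bounds, which therefore also cover methods that solve systems with $\mathcal A\mathcal A^T$.

An interior-point method with Nesterov-Todd scaling matrix $W$ obtains its search direction from the augmented system
$$-\mathcal U\Delta X+\mathcal A^T\Delta y=\mathcal R,\qquad \mathcal A\Delta X=R_p,\qquad\text{where }\ \mathcal U(Y)=W^{-1}YW^{-1}.\tag{2}$$
Eliminating $\Delta X$ gives the Schur complement equation (SCE), whose matrix is $M=\mathcal A\mathcal U^{-1}\mathcal A^T$. For large $m$ one wants a *matrix-free* method, which uses $\mathcal A$ only through products with $\mathcal A$ and $\mathcal A^T$.

The matrix $M$ typically becomes ill conditioned as the barrier parameter $\mu$ tends to zero. Toh [20] replaced the SCE by a reduced augmented system whose condition number stays bounded under strict complementarity and the nondegeneracy conditions of [1]. He left better preconditioners and degenerate problems for future work. Zhang and Lavaei [21] and Chiu and Zhang [2] later gave preconditioners and reformulations for low-rank problems under other hypotheses. For first-order methods, local linear convergence under strict complementarity was proved in [10, 9], and Ding, Lu and Yang [4] obtained an accelerated rate in terms of an error-bound constant. These results are upper bounds for particular methods. We know of no matching lower bound in terms of the nondegeneracy constants, either for (1) or for (2).

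The closest lower bounds concern other problems. For strongly convex minimization under affine constraints and for bilinear saddle-point problems, products of two condition numbers give the right order for linear-span methods [16, 17, 11]. For general linear systems, Dereziński, Epperly and Meyer [3] proved a bound for randomized methods that is within a factor of about four of the upper bound; see also Shamir [18]. Podlipnova et al. [14] obtained randomized bounds of the right order for saddle-point problems.

In this paper we find the cost of (1) and (2), including the leading constant for ill-conditioned problems. The lower bound comes from embedding a tridiagonal system in an SDP so that its primal and dual condition numbers multiply. The upper bound comes from a recurrence that treats the large and the small eigenvalues of $\mathcal U$ with reciprocal damping parameters. In this regime, the worst-case rate of the reduced augmented system can be improved by a factor of two and no more.

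Section 2 defines the model and states the results. Section 3 constructs the hard problems, and Section 4 gives the matching methods. Section 5 analyzes the reduced augmented system, and Section 6 concludes.

We use the following notation. The norm $\|\cdot\|$ is the Euclidean norm for vectors, the Frobenius norm on $\mathcal S^n$, and the induced norm for linear maps. We put $\Pi=\mathcal A^T\mathcal A$ and $\Pi^\perp=I-\Pi$. An orthogonal matrix $[Q_1\ Q_2]$ with $Q_1,Q_2$ nonempty splits $\mathcal S^n$ into a $(1,1)$ block, an off-diagonal block and a $(2,2)$ block. The orthogonal projectors onto these are $P_{11},P_{12},P_{22}$, and $\mathcal B_{ij}$ is the restriction of $\mathcal A$ to the range of $P_{ij}$.

## 2 The cost of matrix-free methods

We measure nondegeneracy by constants $\sigma_P,\sigma_D$ such that
$$\mathcal B_{11}\mathcal B_{11}^T+\mathcal B_{12}\mathcal B_{12}^T\succeq\sigma_P^2I,\qquad \mathcal B_{11}^T\mathcal B_{11}\succeq\sigma_D^2I.\tag{3}$$
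Equivalently,
$$\|\Pi P_{22}\|^2\le1-\sigma_P^2,\qquad\|\Pi^\perp P_{11}\|^2\le1-\sigma_D^2.\tag{4}$$
Suppose $Q_1,Q_2$ span the ranges of a strictly complementary optimal pair $X^*,Z^*$. Then primal and dual nondegeneracy mean that (3) holds with $\sigma_P>0$ and $\sigma_D>0$, respectively [20, Theorem 2.3]. We consider two problems.

**Problem S (solving the SDP).** The parameters are $\sigma_P,\sigma_D\in(0,1)$, $\kappa>1$ and $r_0>0$. An instance is an SDP with a strictly complementary optimal pair for which (3) holds. The positive eigenvalues $x_i$ of $X^*$ and $z_j$ of $Z^*$ satisfy
$$1\le x_i\le z_j\le\kappa\quad\text{for all }i,j.$$
After scaling $b$ and $C$, this says that the product of the two condition numbers is at most $\kappa$. The method is given $b$, $C$ and a matrix $V^0$ with $\|V^0-(X^*-Z^*)\|\le r_0$. It must return $X^*$ to within $\epsilon$. We set
$$\rho_P=\sigma_P^2/\kappa,\qquad\rho_D=\sigma_D^2.$$

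**Problem N (computing a search direction).** The parameters are $\sigma_P,\sigma_D\in[0,1)$ and $0<\alpha_1\le\alpha_2<1<\alpha_3\le\alpha_4$. We require $\alpha_1\alpha_3=1$, which fixes the scale of $W$. An instance is a system (2) with $\|R_p\|,\|\mathcal R\|\le1$ and
$$W^{-1}=Q_1\operatorname{diag}(d_1)Q_1^T+Q_2\operatorname{diag}(d_2)Q_2^T.$$
The entries of $d_1$ lie in $[\alpha_1,\alpha_2]$, those of $d_2$ lie in $[\alpha_3,\alpha_4]$, and (3) holds. The method is given $W,R_p,\mathcal R$ and must return $\Delta X$ to within $\epsilon$. We set $\kappa=\alpha_2\alpha_4$ and
$$\rho_P=\frac{\sigma_P^2}{\kappa}+\frac{1-\sigma_P^2}{\alpha_4^2},\qquad\rho_D=\sigma_D^2+(1-\sigma_D^2)\alpha_1^2.$$

In both problems we write
$$s=\sqrt{\rho_P\rho_D},\qquad\rho=\max(\rho_P,\rho_D).$$
A method knows the parameters and may be adaptive and randomized. Each application of $\mathcal A$ or $\mathcal A^T$ counts as one product. All other computation is exact and free, including eigenvalue decompositions. Let $T(\epsilon)$ be the smallest number of products with which some method succeeds with probability at least $2/3$ on every instance of every dimension.

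**Theorem 2.1** *For both problems and all admissible parameters,*
$$\liminf_{\epsilon\to0}\frac{T(\epsilon)}{\ln(1/\epsilon)}\ \ge\ \frac1{\operatorname{artanh}s}\ \ge\ \frac{1-s^2}{s}.\tag{5}$$
*If $\rho\le2^{-9}$, then also*
$$\limsup_{\epsilon\to0}\frac{T(\epsilon)}{\ln(1/\epsilon)}\ \le\ \frac1{(1-6\rho^{1/3})\,s}.\tag{6}$$
*For larger $\rho$, the upper limit is at most an absolute constant times $1/s$. The upper bounds are achieved by deterministic methods that also return the dual variables to within $\epsilon$.*

Next we recall the reduced augmented system of [20, Theorem 2.2], which contains a free positive vector $\beta$. We choose $\beta_i=1-(d_1)_i$. Let $\mathcal D=\min(\mathcal U^{-1},I)$, where the minimum is applied to eigenvalues, and let $\mathcal U_{11}$ be the restriction of $\mathcal U$ to the $(1,1)$ block. The system is then
$$\underbrace{\begin{bmatrix}\mathcal H&\mathcal B_{11}\\ \mathcal B_{11}^T&-\Psi\end{bmatrix}}_{\mathcal K}\begin{bmatrix}\Delta y\\(I-\mathcal U_{11})P_{11}\Delta X\end{bmatrix}=\begin{bmatrix}R_p+\mathcal A\mathcal D\mathcal R\\P_{11}\mathcal R\end{bmatrix},\tag{7}$$
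where $\mathcal H=\mathcal A\mathcal D\mathcal A^T$ and $\Psi=\mathcal U_{11}(I-\mathcal U_{11})^{-1}$. One multiplication by $\mathcal K$ costs two products.

**Theorem 2.2** *There are absolute constants $\eta_0,c_0>0$ with the following property. In Problem N, suppose that $\eta:=\rho+\alpha_2^2\le\eta_0$. Let $e_k$ be the supremum, over all instances, of the relative residual after $k$ steps of MINRES on (7). Then every limit point of $-k^{-1}\ln e_k$ lies between $(1-c_0\eta)s$ and $(1+c_0\eta)s$.*

Thus MINRES on (7) needs $(2+O(\eta))s^{-1}\ln(1/\epsilon)$ products in the worst case as $\epsilon\to0$. Residuals and errors differ by factors that depend only on the parameters, so this count is directly comparable with Theorem 2.1.

**Remark.** (a) On the central path of a strictly complementary problem, $\kappa$ is bounded, and $\alpha_1^2$ and $\alpha_4^{-2}$ have order $\mu$. For such parameters,
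$$1/s=\Theta\Big((\sigma_P^2+\mu)^{-1/2}(\sigma_D^2+\mu)^{-1/2}\Big).$$
If one of the two bounds in (3) is dropped, the worst-case cost grows like $\mu^{-1/2}$. If both are dropped, it grows like $\mu^{-1}$. These statements concern classes of problems, not a single fixed SDP.

(b) If $\sigma_P=\sigma_D=0$, then $s=\alpha_1/\alpha_4$ and the condition number of $M$ is at most $s^{-2}$. By the Chebyshev bound, the conjugate residual method on the SCE attains the first bound in (5) exactly. This is consistent with Toh's observation that the SCE is preferable on his doubly degenerate problems [20, Section 6].

(c) For a nondegenerate linear program, both constants in (3) equal the smallest singular value $\sigma$ of the optimal basis. Once the basis is known, conjugate gradients on the normal equations need $O(\sigma^{-1}\ln(1/\epsilon))$ products. An SDP with $\sigma_P=\sigma_D=\sigma$ can require order $\sigma^{-2}\ln(1/\epsilon)$, however small the fixed starting distance $r_0$ is.

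## 3 Construction of the hard problems

### 3.1 A chain of hidden rotations

Tridiagonal hard instances are classical [13]. Hiding the layers of such a chain by independent rotations is also a known device; see [14] and the references there. We give a short argument that loses no constant factor.

Let $k=2\ell+1$ and $\nu=4k^2$. Let $O_1,\dots,O_k$ be independent Haar-distributed orthogonal matrices of order $\nu$. Fix a unit vector $v_0$ and put $v_j=O_jv_{j-1}$. In one *round*, a method submits one vector for each $j$ and receives its image under $O_j$ or $O_j^T$, as it chooses. Its choices may depend on all earlier rounds.

**Lemma 3.1** *If $\hat v$ is computed in $k-1$ rounds and $\|\hat v\|\le1$, then $\mathbb E(\hat v^Tv_k)^2\le1/3$.*

**Proof.** Fix the random seed of the method. Each query to $O_j$ or $O_j^T$ reveals a pair $(x,O_jx)$. For $j\le k$, let $L_j$ be the span of these vectors $x$ over the first $j-1$ rounds. Let $L_{k+1}=\operatorname{span}(\hat v)$. Put $q_j=\mathbb E\|P_{L_j}v_{j-1}\|^2$, where $P_L$ is the orthogonal projector onto $L$. Then $q_1=0$.

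Condition on the first $j-1$ rounds and on all $O_i$ with $i\ne j$. This determines $v_{j-1}$, $L_j$ and the restriction of $O_j$ to $L_j$. It also determines $L_{j+1}$. Indeed, for $j<k$ both $O_{j+1}$ and the queries of round $j$ are known, and for $j=k$ the output is known.

By invariance of Haar measure, applied one query at a time, $O_j$ is conditionally uniform among the orthogonal matrices with the given restriction to $L_j$. Hence
$$v_j=O_jP_{L_j}v_{j-1}+w,$$
where $w$ is uniform on a centered sphere of radius at most one in a subspace of dimension at least $\nu-k$. Since $w$ has conditional mean zero and $\dim L_{j+1}\le k$, we get $q_{j+1}\le q_j+k/(\nu-k)$. Therefore $q_{k+1}\le k^2/(\nu-k)\le1/3$. □

Put $O_0=I$ and $N=(\ell+2)\nu$. For $x=(x_0;\dots;x_{\ell+1})\in\mathbb R^N$ and $0\le j\le\ell$, define
$$(J_0x)_j=O_{2j}x_j,\qquad(J_1x)_j=O_{2j+1}^Tx_{j+1},\qquad A_\pm=(J_0\pm J_1)/2.$$
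We have $J_0J_0^T=J_1J_1^T=I$. With $S=J_0J_1^T+J_1J_0^T$, it follows that
$$A_\pm A_\pm^T=I/2\pm S/4.\tag{8}$$
Let $e=(v_0;0;\dots;0)$.

**Lemma 3.2** *Let $r_P,r_D>0$ with $r_Pr_D<1$, and put $\theta=\exp(-2\operatorname{artanh}\sqrt{r_Pr_D})$. Let $y$ solve*
$$\big(r_D^{-1}A_-A_-^T+r_PA_+A_+^T\big)y=e.\tag{9}$$
*Then $\|y\|\le1/r_P$. A method using $2\ell$ rounds approximates $A_+^Ty$ to within $r_D(1-\theta^2)\theta^{\ell+1}$ with probability at most $4/9$.*

**Proof.** By (8), the matrix in (9) is at least $r_PI$, and it equals
$$\frac{1-r_Pr_D}{4r_D}\big((\theta+\theta^{-1})I-S\big).$$
On vectors whose $j$th block is a multiple of $v_{2j}$, the matrix $S$ acts as the adjacency matrix of a path. Solving the three-term recurrence gives
$$y_j=\frac{4r_D}{1-r_Pr_D}\cdot\frac{\theta^{j+1}-\theta^{2\ell+3-j}}{1-\theta^{2\ell+4}}\,v_{2j}.$$
The last block of $A_+^Ty$ is therefore $O_ky_\ell/2=\gamma v_k$, where $\gamma\ge2r_D(1-\theta^2)\theta^{\ell+1}$. Any vector within $\gamma/2$ of $\gamma v_k$ has squared cosine at least $3/4$ with $v_k$. The claim follows from Lemma 3.1 and Markov's inequality. □

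### 3.2 The constraint map

Let $n=4(N+1)$, and consider four diagonal blocks of order $N+1$. We call the first diagonal entry of each block its *corner*. For $Y\in\mathcal S^n$, the $i$th *border* $u_i\in\mathbb R^N$ is $\sqrt2$ times the rest of the first column of block $i$.

Let $Q_1$ select all indices of block 1 and the corners of blocks 2 and 3. Let $Q_2$ select the other indices. Then $u_1$ belongs to the $(1,1)$ block, $u_2$ and $u_3$ belong to the off-diagonal block, and $u_4$ belongs to the $(2,2)$ block. Let $u_0$ collect the remaining orthonormal coordinates of the $(1,1)$ block.

With $\tau_P=(1-\sigma_P^2)^{1/2}$ and $\tau_D=(1-\sigma_D^2)^{1/2}$, define
$$\mathcal AY=\begin{bmatrix}A_-(\tau_Du_1+\sigma_Du_2)+A_+(\sigma_Pu_3+\tau_Pu_4)\\ \tau_Du_2-\sigma_Du_1\\u_0\end{bmatrix}.\tag{10}$$
By (8), $\mathcal A\mathcal A^T=I$. The last two rows give $\mathcal B_{11}^T\mathcal B_{11}\succeq\sigma_D^2I$, and the first gives $\|\mathcal B_{22}\|\le\tau_P$. Hence (3) holds. The four borders of $\mathcal A^T(y;y';y'')$ are
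$$\tau_DA_-^Ty-\sigma_Dy',\qquad\sigma_DA_-^Ty+\tau_Dy',\qquad\sigma_PA_+^Ty,\qquad\tau_PA_+^Ty.\tag{11}$$
A product with $\mathcal A$ or $\mathcal A^T$ needs one application each of $J_0,J_1$ or of their transposes. It can therefore be simulated in one round.

### 3.3 Proof of the lower bound

**Problem N.** Take $W^{-1}$ diagonal. In blocks $1,\dots,4$, let the corner and the common value of the other diagonal entries be
$$(\alpha_1,\alpha_1),\quad(\alpha_1,\alpha_3),\quad(\alpha_2,\alpha_4),\quad(\alpha_4,\alpha_4).$$
Then $\mathcal U$ multiplies the four borders by $\alpha_1^2,1,\kappa,\alpha_4^2$. Take $\mathcal R=0$ and $R_p=(e;0;0)$. These inputs do not depend on the rotations.

Write $\Delta y=(y;y';y'')$, and let $u_i$ be the borders of $\Delta X$. The second row of (10) gives $u_1=\tau_Dh$ and $u_2=\sigma_Dh$ for some $h$. From $\mathcal U\Delta X=\mathcal A^T\Delta y$ and (11), we obtain
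$$\rho_Dh=A_-^Ty,\qquad\sigma_Pu_3+\tau_Pu_4=\rho_PA_+^Ty.$$
The first row of (10) is now (9) with $(r_P,r_D)=(\rho_P,\rho_D)$. An $\epsilon$-approximation of $\Delta X$ gives an $(\epsilon/\rho_P)$-approximation of $A_+^Ty$. By Lemma 3.2 and averaging over the rotations,
$$T(\epsilon)>2\ell\qquad\text{whenever}\qquad\epsilon\le s^2(1-\theta^2)\theta^{\ell+1}.$$
Since $\ln(1/\theta)=2\operatorname{artanh}s$, this proves (5).

**Problem S.** Here we need the exact optimal solution, because a linearization would not control its exponentially small components.

Choose $1<x<z_2<z_3<\kappa$. In (10), use constants $\hat\sigma_P\in(\sigma_P,1)$ and $\hat\sigma_D\in(\sigma_D,1)$, with the corresponding $\hat\tau_P,\hat\tau_D$. Let $X^0=xQ_1Q_1^T$. Let $Z^0$ be block diagonal with blocks
$$0,\qquad\operatorname{diag}(0,z_2I),\qquad\operatorname{diag}(0,z_3I),\qquad z_2I.$$
For a small $t>0$, set
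$$C=Z^0,\qquad b=\mathcal AX^0+t(e;0;0),\qquad V^0=X^0-Z^0.$$
The borders of $X^0$ vanish, so these inputs do not depend on the rotations.

Let $r_D=\hat\sigma_D^2z_2/x$ and $r_P=\hat\sigma_P^2x/z_3$. Let $y$ be $t$ times the solution of (9), and put
$$h=A_-^Ty/r_D,\qquad u_1=\hat\tau_Dh,\qquad u_2=\hat\sigma_Dh,\qquad u_3=(x/z_3)\hat\sigma_PA_+^Ty.$$
We define block diagonal matrices $X^*,Z^*$ as follows.

- In block 1, $X^*$ is $xI$ with the border $u_1$ added, and $Z^*$ is zero.
- In blocks $i=2,3$, with $w_i=u_i/(\sqrt2x)$, the blocks of $X^*$ and $Z^*$ are
$$x\begin{bmatrix}1&w_i^T\\w_i&w_iw_i^T\end{bmatrix}\qquad\text{and}\qquad z_i\begin{bmatrix}\|w_i\|^2&-w_i^T\\-w_i&I\end{bmatrix}.$$
- In block 4, $X^*$ is zero, and $Z^*$ is $z_2I$ with the border $-\hat\tau_PA_+^Ty$ added.

The matrices $X^*$ and $X^0$ have the same coordinates $u_0$. Hence (9) and (10) give $\mathcal AX^*=b$.

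With $y'=(\hat\tau_D/\hat\sigma_D)A_-^Ty$, the vectors (11) become
$$0,\qquad(z_2/x)u_2,\qquad(z_3/x)u_3,\qquad\hat\tau_PA_+^Ty.$$
These are the borders of $C-Z^*$. Its only other nonzero entries are the corners of blocks 2 and 3, which can be matched by $y''$. Thus $C-Z^*$ is in the range of $\mathcal A^T$.

We have $X^*Z^*=0$. Since $\|y\|\le t/r_P$, we also have $\|X^*-X^0\|+\|Z^*-Z^0\|=O(t)$, uniformly in $\ell$ and the rotations. For small $t$, both matrices are positive semidefinite, with ranks $N+3$ and $3N+1$. They therefore form a strictly complementary optimal pair.

The eigenvalues of this pair and its projectors $P_{11},P_{22}$ differ by $O(t)$ from those of $(X^0,Z^0)$. In view of (4) and the strict inequalities chosen above, there is one $t>0$ for which all these SDPs are instances of Problem S.

The third border of $X^*$ is a fixed multiple of $A_+^Ty$. Lemma 3.2 now gives (5) with $s$ replaced by
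$$\sqrt{r_Pr_D}=\hat\sigma_P\hat\sigma_D\sqrt{z_2/z_3}.$$
This number can be made arbitrarily close to $s$, which completes the proof. □

**Remark.** (a) The hard problems have order $n=O(\ell^3)$, which is polynomial in the number of products.

(b) The hard system (2) is an actual centering step. It arises at $X=\sqrt\mu\,W$, $y=0$, $Z=\sqrt\mu\,W^{-1}$ for the data $C=Z$ and $b=\mathcal AX+R_p$.

(c) For that system, the diagonals of $M$, $\mathcal H$ and $\mathcal B_{11}^T\operatorname{diag}(\mathcal H)^{-1}\mathcal B_{11}$ do not depend on the rotations. The lower bound therefore remains valid if the diagonal preconditioners of [20] are supplied free of charge.

## 4 Methods attaining the lower bound

### 4.1 The linear recurrence

Let $\mathcal F,\mathcal G$ be self-adjoint maps on $\mathcal S^n$ with eigenvalues in $[0,1]$. Suppose that, for some $\rho_P,\rho_D\in(0,1)$,
$$\mathcal F\mathcal G=0,\qquad\|\mathcal F\Pi\|^2\le1-\rho_P,\qquad\|\mathcal G\Pi^\perp\|^2\le1-\rho_D.\tag{12}$$
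We will reduce both problems to the equation
$$(I-\mathcal G^2)\Pi^\perp v+(I-\mathcal F^2)\Pi v=f.\tag{13}$$

We embed (13) in an analytic family and sum a power series after a change of variable. This idea comes from the method of Eyre and Milton [6] for composite materials. Sab et al. [15] proved linear convergence of an adaptive version when both zero and infinite coefficients are present. To obtain the sharp rate, we put $c=\sqrt{\rho_D/\rho_P}$ and use the family
$$\mathcal P(\lambda)=I-(1-\lambda^2)\left(\frac{\mathcal G^2\Pi^\perp}{1+c\lambda}+\frac{\mathcal F^2\Pi}{1+\lambda/c}\right).$$
Note that $\mathcal P(1)=I$ and that (13) reads $\mathcal P(0)v=f$. Also $\rho_D=cs$, $\rho_P=s/c$ and $\max(c,1/c)=\rho/s$.

**Lemma 4.1** *Under (12), $\mathcal P(\lambda)$ is invertible on*
$$\Omega=\{\operatorname{Re}\lambda>0\}\ \cup\ \{|\lambda|<1/2,\ \operatorname{Re}\lambda>-s+2\rho|\lambda|^2/s\}.$$
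*On each compact subset of $\Omega$, its inverse has a bound depending only on that subset and on $\rho_P,\rho_D$.*

**Proof.** The poles $-c$ and $-1/c$ lie to the left of $-s$, so they are outside $\Omega$. The map $\lambda\mapsto\mathcal P(\lambda)$ is locally Lipschitz, uniformly in the data. By a Neumann series and compactness, it suffices to find a bound for each fixed $\lambda$. Suppose $\mathcal P(\lambda)v=f$ in the complexified space.

First let $\operatorname{Re}\lambda>0$. The number $\phi=(\lambda+c)/(1+c\lambda)$ has positive real part, and
$$\mathcal P(\lambda)=\mathcal T_1\Pi^\perp+\mathcal T_2\Pi,\qquad\mathcal T_1=I-(1-\lambda\phi)\mathcal G^2,\qquad\mathcal T_2=I-(1-\lambda/\phi)\mathcal F^2.$$
The eigenvalues of $\mathcal T_1$ have the form $\phi((1-t)/\phi+t\lambda)$ with $t\in[0,1]$, so they are bounded away from zero. Since $\mathcal F\mathcal G=0$, the map $\mathcal T=\phi\mathcal T_1^{-1}\mathcal T_2$ is normal, with eigenvalues of the form
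$$(1-t)\phi+t\lambda\qquad\text{or}\qquad\big((1-t)/\phi+t\lambda\big)^{-1}.$$
These lie in a fixed compact subset of the open right half-plane. Take the inner product of
$$\phi\Pi^\perp v+\mathcal T\Pi v=\phi\mathcal T_1^{-1}f$$
with $\Pi v$. The real part bounds $\|\Pi v\|$ by a constant times $\|f\|$. The equation itself then bounds $\|\Pi^\perp v\|$.

Now let $\lambda$ belong to the second set. Put
$$\xi=\frac{1-\lambda^2}{1+c\lambda}\,\mathcal G\Pi^\perp v,\qquad\zeta=\frac{1-\lambda^2}{1+\lambda/c}\,\mathcal F\Pi v.$$
Then $v=f+\mathcal G\xi+\mathcal F\zeta$. Substituting this into the two definitions gives
$$\begin{bmatrix}(1+l_D)I-\mathcal G\Pi^\perp\mathcal G&\mathcal G\Pi\mathcal F\\-\mathcal F\Pi\mathcal G&(1+l_P)I-\mathcal F\Pi\mathcal F\end{bmatrix}\begin{bmatrix}\xi\\\zeta\end{bmatrix}=\begin{bmatrix}\mathcal G\Pi^\perp f\\\mathcal F\Pi f\end{bmatrix},$$
where
$$l_D=\frac{c\lambda+\lambda^2}{1-\lambda^2},\qquad l_P=\frac{\lambda/c+\lambda^2}{1-\lambda^2}.$$
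Both $|l_D/c-\lambda|$ and $|cl_P-\lambda|$ are at most
$$\tfrac43|\lambda|^2\big(\rho/s+\tfrac12\big)\le2\rho|\lambda|^2/s.$$
The off-diagonal part of the block matrix is skew-adjoint. By (12), its Hermitian part is at least
$$\big(s+\operatorname{Re}\lambda-2\rho|\lambda|^2/s\big)\operatorname{diag}(cI,\,I/c)\succ0.$$
This bounds $\xi$ and $\zeta$, and hence $v$. □

**Theorem 4.2** *Suppose (12) holds and $\delta:=\rho^{1/3}\le1/8$. Then (13) has a unique solution, and $\|v\|\le c_1\|f\|$. With $k$ applications of $\Pi$, one can compute it to within*
$$c_1\exp\big(-2(1-6\delta)sk\big)\|f\|.$$
*The constant $c_1$ depends only on $\rho_P,\rho_D$.*

**Proof.** The first assertion follows from $0\in\Omega$. Let $a=(1-4\delta)s$ and
$$\lambda(w)=w-\frac{a}{(1+\delta w/s)^2}.$$
We claim that $\lambda(w)\in\Omega$ whenever $\operatorname{Re}w>0$. For such $w$ we have $|\lambda-w|<a$, so $\operatorname{Re}\lambda>-a$.

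Suppose $\operatorname{Re}\lambda\le0$. Then $\operatorname{Re}w<a$, and $(1+\delta w/s)^2$ has positive real part. The latter gives $|\operatorname{Im}w|<s/\delta+a$. Since $s\le\delta^3$, we obtain
$$|\lambda|<s/\delta+3a\le\frac{11s}{8\delta}<\frac12,\qquad\frac{2\rho|\lambda|^2}{s}<4\delta s=s-a.$$
This proves the claim.

The function $\lambda(w)$ is increasing for real $w>0$. Define $w_0,w_1>0$ by $\lambda(w_0)=0$ and $\lambda(w_1)=1$. Then $a/(1+\delta)^2\le w_0\le a$ and $1<w_1<1+\delta^3$. Hence
$$w_0/w_1\ge(1-4\delta)(1-2\delta)(1-\delta^3)s>(1-6\delta)s.$$
Substitute $w=w_1(1-z)/(1+z)$ with $|z|<1$. The point $w_0$ corresponds to
$$z_0=\frac{w_1-w_0}{w_1+w_0}<\exp\big(-2(1-6\delta)s\big).$$
Since $z=0$ corresponds to $\lambda=1$, there is an expansion
$$\mathcal P=I-\sum_{j\ge1}z^j\big(p_j\mathcal G^2\Pi^\perp+q_j\mathcal F^2\Pi\big),$$
whose real coefficients $p_j,q_j$ depend only on $\rho_P,\rho_D$.

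By Lemma 4.1, $\mathcal P^{-1}f$ is analytic in the unit disc. Its Taylor coefficients satisfy
$$v^{(0)}=f,\qquad v^{(i)}=\sum_{j=1}^i\big(p_j\mathcal G^2\Pi^\perp+q_j\mathcal F^2\Pi\big)v^{(i-j)}.\tag{14}$$
Each step needs only one new application of $\Pi$, namely $\Pi v^{(i-1)}$. We return $\sum_{i\le k}z_0^iv^{(i)}$. Cauchy's estimate on the circle of radius $z_0\exp(2(1-6\delta)s)<1$ gives the error bound. □

The generating functions of $p_j$ and $q_j$ are rational of bounded degree. Thus (14) can be implemented as a recurrence of fixed length.

### 4.2 Computing the search direction

In Problem N, put $\mathcal F^2=I-\mathcal D$ and $\mathcal G^2=I-\mathcal D\mathcal U$. The eigenvalues of $\mathcal U$ on the three blocks lie in $[\alpha_1^2,\alpha_2^2]$, $[1,\kappa]$ and $[\alpha_3^2,\alpha_4^2]$. Therefore $\mathcal F\mathcal G=0$, and
$$\mathcal G^2\preceq(1-\alpha_1^2)P_{11},\qquad\mathcal D\succeq\alpha_4^{-2}I+(\kappa^{-1}-\alpha_4^{-2})(P_{11}+P_{12}).$$
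Together with (3) and (4), these inequalities give (12) and
$$\mathcal H\succeq\rho_PI.\tag{15}$$

Let $v=\Delta X-\mathcal A^TR_p-\mathcal A^T\Delta y$. Then $\Pi^\perp v=\Delta X-\mathcal A^TR_p$ and $\Pi v=-\mathcal A^T\Delta y$. Multiplying the first equation in (2) by $-\mathcal D$ gives (13) with
$$f=-\mathcal D(\mathcal R+\mathcal U\mathcal A^TR_p),\qquad\|f\|\le2.$$
An application of $\Pi$ costs two products, so Theorem 4.2 proves (6) for Problem N.

### 4.3 Solving the SDP

We apply Newton's method to the Douglas-Rachford residual, as in [12]. Write $V=V_+-V_-$ for the decomposition into positive and negative parts, and define
$$\Phi(V)=\Pi V_+-\mathcal A^Tb-\Pi^\perp(V_--C).$$
Then $\Phi(V^*)=0$ for $V^*=X^*-Z^*$. If $\|V-V^*\|\le\epsilon$, then $V_+$, $V_-$ and $\mathcal A(C-V_-)$ approximate $X^*$, $Z^*$ and $y^*$ to within $\epsilon$. All constants below are independent of the dimension and of the instance.

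*The Newton equation.* For $\|V-V^*\|\le1/2$, the eigenvalues of $|V|=V_++V_-$ lie in $[1/2,\kappa+1/2]$. The derivative $Y$ of $|V|$ in a direction $H$ solves
$$|V|Y+Y|V|=VH+HV.$$
It follows that the derivative $\mathcal J$ of $V_+$ is Lipschitz on this ball, with a constant depending only on $\kappa$. The map $\mathcal J$ is self-adjoint, and its eigenvalues are the divided differences of $\max(t,0)$ at the eigenvalues of $V$ [19]. At $V^*$ they are $1$, $x_i/(x_i+z_j)$ and $0$ on the three blocks. We have
$$\Phi'(V)=\Pi\mathcal J+\Pi^\perp(I-\mathcal J).$$

Put
$$\Gamma=\max(\mathcal J,I-\mathcal J),\qquad\mathcal F^2=I-\Gamma^{-1}\mathcal J,\qquad\mathcal G^2=I-\Gamma^{-1}(I-\mathcal J).$$
Then $\Gamma\succeq I/2$ and $\mathcal F\mathcal G=0$. At $V^*$ we have $\mathcal G=P_{11}$ and $I-\mathcal F^2\succeq(P_{11}+P_{12})/\kappa$, so (12) holds there.

Fix positive $\rho_P'<\rho_P$ and $\rho_D'<\rho_D$, and define $s',\delta'$ from them. The maps $\mathcal F^2,\mathcal G^2$ are continuous functions of $\mathcal J$. By polynomial approximation on $[0,1]$, this continuity is uniform in the dimension. Hence (12) holds with $\rho_P',\rho_D'$ on a ball of some fixed radius $r$ about $V^*$.

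Given $g$, let $v$ solve (13) with $f=\Gamma^{-1}(\mathcal J-\Pi)g$. Thus
$$(I-\mathcal J)\Pi^\perp v+\mathcal J\Pi v=(\mathcal J-\Pi)g.$$
For $H=g+\Pi^\perp v-\Pi v$, this gives $\mathcal JH=\Pi g+\Pi^\perp v$ and $(I-\mathcal J)H=\Pi^\perp g-\Pi v$. Consequently $\Phi'(V)H=g$. So $\Phi'(V)^{-1}$ is uniformly bounded on the ball, and Theorem 4.2 computes Newton steps.

After decreasing $r$, there are $L,\gamma>0$ with $r\le1/(4L)$ and the following properties on the ball. An exact Newton step from $V$ ends within $L\|V-V^*\|^2$ of $V^*$, and $\|\Phi(V)\|\ge\gamma\|V-V^*\|$.

*Reaching the ball.* The map $V\mapsto V-2\Phi(V)$ equals $(I-2\Pi)|V|$ plus a constant, so it is nonexpansive. Equivalently,
$$(\Phi(V)-\Phi(U))\bullet(V-U)\ge\|\Phi(V)-\Phi(U)\|^2.\tag{16}$$
Suppose $\|V-V^*\|>r$. Let $E$ be the unit vector in the direction $V-V^*$, and put $U=V^*+rE$. Two applications of (16) give
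$$\|\Phi(V)\|\ge\Phi(V)\bullet E\ge\Phi(U)\bullet E\ge\|\Phi(U)\|^2/r\ge\gamma^2r.$$
Also by (16), the step $V\leftarrow V-\Phi(V)$ decreases $\|V-V^*\|^2$ by at least $\|\Phi(V)\|^2$. Starting from $V^0$, we therefore reach $\|\Phi(V)\|<\gamma^2r$ within $r_0^2/(\gamma^2r)^2$ steps. This certifies that $V$ is in the ball.

*Counting products.* Put $\epsilon_0=r$ and $\epsilon_{j+1}=\max(\epsilon,2L\epsilon_j^2)$. From a point within $\epsilon_j$ of $V^*$, compute the Newton step to accuracy $\epsilon_{j+1}/2$. The new point is within $\epsilon_{j+1}$ of $V^*$. Since $\|\Phi(V)\|\le\epsilon_j$, the step costs at most
$$\frac{\ln(\epsilon_j/\epsilon_{j+1})}{(1-6\delta')s'}+O(1)$$
products. There are $O(\ln\ln(1/\epsilon))$ steps, and the logarithms telescope. This proves (6) with $s',\delta'$ in place of $s,\rho^{1/3}$. Letting $\rho_P'\to\rho_P$ and $\rho_D'\to\rho_D$ gives (6) for Problem S.

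Finally, (12) remains true when $\rho_P$ and $\rho_D$ are both multiplied by $2^{-9}$. This gives the $O(1/s)$ bound in both problems for arbitrary $\rho$, and completes the proof of Theorem 2.1. □

## 5 Convergence rate on the reduced augmented system

For a compact real set $\Sigma$, let $E_k(\Sigma)$ be the minimum of $\max_\Sigma|p|$ over polynomials $p$ of degree at most $k$ with $p(0)=1$. We use two standard facts.

First, for a nonsingular symmetric matrix with spectrum $\Sigma$, the largest relative residual after $k$ MINRES steps, over all right-hand sides, is $E_k(\Sigma)$ [8].

Second, let $\Sigma=[-L_1,-a_1]\cup[a_2,L_2]$ with $0<a_i<L_i$. Then $-k^{-1}\ln E_k(\Sigma)\to G(0)$, where $G$ is the Green function of the complement of $\Sigma$ with pole at infinity [5, 7]. In the gap,
$$G(x)=\int_{-a_1}^x\frac{(t_0-t)\,\omega(t)}{\sqrt{(t+a_1)(a_2-t)}}\,dt,\qquad\omega(t)=\frac1{\sqrt{(L_1+t)(L_2-t)}},$$
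where $t_0$ is determined by $G(a_2)=0$.

Let $\Lambda=(1+\sqrt5)/2$.

**Lemma 5.1** *If $a_1,a_2=O(\eta)$, $L_1=\Lambda^{-1}+O(\eta)$ and $L_2=\Lambda+O(\eta)$ as $\eta\to0$, then $G(0)=(1+O(\eta))\sqrt{a_1a_2}$.*

**Proof.** In the gap we have $\omega=1+O(\eta)$. Hence $t_0=(a_2-a_1)/2+O(\eta)(a_1+a_2)$. With $\omega=1$ and $t_0=(a_2-a_1)/2$, the integral for $G(0)$ equals $\sqrt{a_1a_2}$. If $a_1\le a_2$, the error is at most
$$O(\eta)\,a_2\int_{-a_1}^0\frac{dt}{\sqrt{(t+a_1)a_2}}=O(\eta)\sqrt{a_1a_2}.$$
If $a_1>a_2$, we integrate from the other end of the gap. □

**Proof of Theorem 2.2.** We first enclose the spectrum of $\mathcal K$. Write $B=\mathcal B_{11}$. Since $BB^T\preceq\mathcal H\preceq I$,
$$\begin{bmatrix}BB^T&B\\B^T&0\end{bmatrix}-\|\Psi\|I\ \preceq\ \mathcal K\ \preceq\ \begin{bmatrix}I&B\\B^T&0\end{bmatrix}.$$
A singular value decomposition of $B$ shows that the spectrum lies in $[-\Lambda^{-1}-\|\Psi\|,\Lambda]$. Here $\|\Psi\|\le\alpha_2^2/(1-\alpha_2^2)=O(\eta)$.

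Let $-\rho_D/(1+\rho_D)<\lambda<\rho_P$. By (15), $0\prec\mathcal H-\lambda I\preceq(1+\rho_D)I$. Also $\Psi+B^TB\succeq\rho_DI$. The Schur complement of $\mathcal K-\lambda I$ therefore satisfies
$$-\Psi-\lambda I-B^T(\mathcal H-\lambda I)^{-1}B\ \preceq\ -\Big(\lambda+\frac{\rho_D}{1+\rho_D}\Big)I\ \prec\ 0.$$
So $\lambda$ is not an eigenvalue. Lemma 5.1 now gives $\liminf(-k^{-1}\ln e_k)\ge(1-O(\eta))s$.

For the converse, we show that almost all of this enclosure is attained. Use the block layout of Section 3.2, with $N$ arbitrary, and the matrix $W$ of Section 3.3. Let the $j$th constraint be
$$Y\mapsto\sum_{i=1}^4\gamma_i(u_i)_j,$$
where $\gamma$ is a unit vector that may depend on $j$. Give each unused coordinate of the $(1,1)$ block a constraint of its own. These constraints are orthonormal. They satisfy (3) if each $\gamma$ has $|\gamma_4|\le\tau_P$, and either $\gamma_1=0$ or $|\gamma_1|\ge\sigma_D$.

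Put $h=\gamma_1^2+\gamma_2^2+\gamma_3^2/\kappa+\gamma_4^2/\alpha_4^2$ and $\psi=\alpha_1^2/(1-\alpha_1^2)$. The $j$th constraint contributes to $\mathcal K$ the direct summand
$$\begin{bmatrix}h&\gamma_1\\\gamma_1&-\psi\end{bmatrix},$$
or the summand $[h]$ if $\gamma_1=0$. With $\bar t=\sqrt{1-t^2}$, consider three families.

1. For $\gamma=(0,t,\sigma_P\bar t,\tau_P\bar t)$ and $0\le t\le1$, the eigenvalue $h$ covers $[\rho_P,1]$.
2. Take $\gamma=(t,0,\sigma_P\bar t,\tau_P\bar t)$ and $1/4\le t\le1$, which is admissible for small $\eta$. The larger eigenvalue moves continuously from below $1$ to at least $\Lambda-\psi$.
3. For $\gamma=(t,\bar t,0,0)$ and $\sigma_D<t\le1$, the negative eigenvalue $-x$ satisfies $(1+x)(x-\psi)=t^2$. It covers $[-\Lambda^{-1},-\psi-\sigma_D^2)$. Note that $\psi+\sigma_D^2=\rho_D/(1-\alpha_1^2)$.

Thus the spectrum of $\mathcal K$ can contain an arbitrarily fine finite subset of
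$$\Sigma'=\big[-\Lambda^{-1},\,-\rho_D/(1-\alpha_1^2)\big]\cup\big[\rho_P,\,\Lambda-\psi\big].$$
Up to scale, every right-hand side occurs in (7). Hence $e_k\ge E_k(\Sigma')$, and Lemma 5.1 gives $\limsup(-k^{-1}\ln e_k)\le(1+O(\eta))s$. □

## 6 Conclusion and future research

For orthonormal constraints, the worst-case matrix-free cost of a nondegenerate, strictly complementary SDP is governed by the product of its two nondegeneracy constants. The same holds for its augmented systems, where a positive barrier parameter regularizes each constant. In the ill-conditioned limit we determined the leading constant, and found that MINRES on the reduced augmented system (7) is a factor of two from optimal. Any larger gain from a preconditioner must therefore rely on further structure of the problem, or on access to $\mathcal A$ beyond products.

Several questions remain.

(a) We have not determined the leading constant for general parameters when $\rho$ is not small.

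(b) The recurrence (14) needs lower bounds for $\rho_P$ and $\rho_D$, whereas MINRES does not. A parameter-free method with the same rate would be useful.

(c) Our results are asymptotic in $\epsilon$ and assume exact arithmetic. We have not tested (14) numerically, and its behavior under rounding errors is open.
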